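# Estimation of the Hurst parameter when the volatility crosses zero

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe, at the times $i/n$, $0\le i\le n$, the price
$$dY_t=\sigma_t\,dB_t,\qquad \sigma_t=\Phi(\eta W^H_t),$$
where $W^H$ is a fractional Brownian motion and $\Phi$ is a smooth function with at least one zero, all its zeros being simple. For log-normal volatility, the optimal rate for estimating $H$ is known to be $n^{-1/(4H+2)}$. We show that the zeros improve on this rate exactly when $H\le 1/2$.

For $H<1/2$, an explicit estimator has accuracy $n^{-(1-H)/2}$ on the event that $\sigma$ has positive local time at zero. It uses neither $\Phi$, nor $\eta$, nor the leverage correlation. The event has positive probability, and probability one if $\Phi(0)=0$. For $|H-1/2|\le n^{-1/5}$, with a single zero and no leverage, a second estimator has accuracy $n^{-1/4}(\log n)^{-3/2}$ on the same event. Without leverage and with $\eta$ unknown, these two rates are minimax lower bounds, and so is $n^{-1/(4H+2)}$ for $H>1/2$.

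*MSC:* 60G22; 60J55; 62C20; 62M09

*Keywords:* Stochastic volatility; Stein–Stein model; High frequency data; Fractional Brownian motion; Local time; Minimax rates

## 1. Introduction

### 1.1. Fractional volatility and vanishing volatility

The Hurst parameter of a volatility process has to be read from prices, through multiplicative noise. Building on Gloter and Hoffmann [6], Rosenbaum [13] obtained the rate $n^{-1/(4H+2)}$ for $H>1/2$. Chong, Hoffmann, Liu, Rosenbaum and Szymanski proved that the same rate is minimax for rough log-normal volatility [3], and gave a semiparametric estimator with a central limit theorem at this rate [4].

The two halves of [13] treat the link function differently. The upper bound, under Assumption B there, allows $\Phi(x)=x$. The lower bound, under Assumption C there, keeps $|\Phi|$ away from zero.¹ Links with zeros are in common use. They appear in the Stein–Stein model [14], in its fractional versions [1,5], and in Gaussian polynomial models of odd degree [2]. We ask what the optimal rate is for such links. Although the volatility vanishes only on a set of times of measure zero, the answer changes.

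¹ Read literally, these two assumptions exclude each other, since B(ii) makes $\Phi^2$ unbounded and C makes it bounded. The total variation estimate in [13, Section 9] does not use B(ii).

### 1.2. A diffusion model whose volatility crosses zero

Let $W,W^\perp$ be independent two-sided Brownian motions, and let $\mathcal F_t$ be generated by their increments before time $t$. For $\theta=(H,\eta,\rho)\in(0,1)\times(0,\infty)\times[-1,1]$, put
$$W^H_t=\kappa_H\int\big((t-u)_+^{H-1/2}-(-u)_+^{H-1/2}\big)\,dW_u,\qquad B=\rho W+\sqrt{1-\rho^2}\,W^\perp,$$
where $\kappa_H>0$ is chosen so that $\operatorname{Var}W_1^H=1$. The model is
$$Y_t=y_0+\int_0^t\sigma_s\,dB_s,\qquad \sigma_t=\Phi(Z_t),\qquad Z=\eta W^H,\qquad t\in[0,1].$$

**Assumption A.** The function $\Phi$ is $C^\infty$, its zero set $\mathcal Z$ is not empty, and $\Phi'(z)\ne0$ for all $z\in\mathcal Z$.

Let $\ell^z$ be the local time of $Z$ at level $z$ over $[0,1]$. The local time of $\sigma$ at zero is
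$$L=L(\theta)=\sum_{z\in\mathcal Z}\ell^z/|\Phi'(z)|.$$
We always have $\mathbb P(L>0)>0$, and $\mathbb P(L>0)=1$ if $\Phi(0)=0$ (Lemma 3).

### 1.3. Statistical model and results

The data are $Y^n=(Y_{i/n})_{0\le i\le n}$. Define
$$v_n(H)=\begin{cases}n^{-(1-H)/2},&H<1/2,\\ n^{-1/4}(\log n)^{-3/2},&H=1/2,\\ n^{-1/(4H+2)},&H>1/2.\end{cases}$$
An estimator $F_n$ *achieves the rate $v_n$ on $\{L>0\}$ over $\Theta_n$* if, for every $\lambda>0$,
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\Theta_n}\mathbb P_\theta\big(|F_n-H|>Mv_n,\ L\ge\lambda\big)=0.\tag{1}$$

**Theorem 1.** *Grant Assumption A and fix $H_-\in(0,1/2)$. The estimator $\widehat H_n$ of Section 2.2, which depends only on $Y^n$ and $H_-$, achieves the rate $n^{-(1-H)/2}$ on $\{L>0\}$ over every compact subset of $[H_-,1/2)\times(0,\infty)\times[-1,1]$.*

**Theorem 2.** *Grant Assumption A, and suppose that $\Phi$ has exactly one zero and that $\rho=0$. The estimator $\check H_n$ of Section 2.3 achieves the rate $n^{-1/4}(\log n)^{-3/2}$ on $\{L>0\}$, uniformly for $|H-1/2|\le n^{-1/5}$ and $\eta$ in a compact subset of $(0,\infty)$.*

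If $\Phi(0)=0$, both theorems hold with the condition $L\ge\lambda$ removed from (1). The lower bound holds even when $\Phi$ is known.

**Theorem 3.** *Grant Assumption A and fix $H\in(0,1)$, $\eta>0$ and $\varepsilon>0$. There are $c>0$ and $\eta_n\to\eta$ such that, for large $n$, the laws of $Y^n$ under*
$$\theta^0=(H,\eta,0)\qquad\text{and}\qquad\theta^1=(H+cv_n(H),\eta_n,0)$$
*are within $\varepsilon$ in total variation. Hence, writing $H^i$ for the first coordinate of $\theta^i$, every estimator $F_n$ satisfies*
$$\max_{i=0,1}\mathbb P_{\theta^i}\big(|F_n-H^i|\ge cv_n(H)/2\big)\ge(1-\varepsilon)/2 .$$
*If $H<1/2$, then for suitable $c,\lambda>0$ this maximum stays bounded away from zero when the event is intersected with $\{L\ge\lambda\}$.*

For $H>1/2$, $\rho=0$ and links satisfying Assumption B of [13], the rate $n^{-1/(4H+2)}$ is achieved along dyadic $n$ by [13, Theorem 1]. The horizon required there is obtained by self-similarity, and the constants there depend continuously on $\eta$. In particular, for $\Phi(x)=x$ and $\rho=0$, the optimal rate is $v_n(H)$ in all three regimes.

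### 1.4. Discussion

- We have $(1-H)/2>1/(4H+2)$ exactly when $H<1/2$. At $H=1/4$, for instance, the exponent rises from $1/3$ to $3/8$. The optimality of the rate in [3] therefore does not extend to all smooth links. For $H>1/2$ the zeros bring no gain, and the estimator of [13] remains rate optimal for $\Phi(x)=x$.

- The estimator of Theorem 1 is built from additive functionals concentrated near the zeros. For a directly observed fractional Brownian motion, such functionals are studied in [9,12]. Jaramillo, Nourdin and Peccati [9] show that, for $H<1/3$, derivatives of the local time produce errors larger than $n^{-(1-H)/2}$. We remove these errors, together with those due to the curvature of $\Phi$ and to leverage, by one divided difference over sampling steps. Extrapolation over window sizes is used for a different bias in [4].

- The lower bounds of [3,6,13] separate resolved from unresolved frequencies by a deterministic cutoff. Here the cutoff must depend on time and on the path, and we choose it from coarse scales to fine ones. We use a band-limited expansion in the spirit of [11] and Gaussian integration by parts, whose use for scores goes back at least to Gobet [7].

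- Herrera-Marín [8] finds a related boundary effect for the baseline rate of nearly unstable Hawkes processes. It comes from an atom at zero in the limiting intensity. There is no atom in our model.

- Theorem 1 is not uniform as $H\uparrow1/2$, and we do not claim one estimator that is optimal across the transition. We do not treat zeros of higher order, or leverage at $H=1/2$. The tuning constants are chosen for the proofs and not for numerical use.

### 1.5. Organization of the paper

Section 2 constructs the estimators and Section 3 states the main propositions. Section 4 contains technical lemmas. Theorem 1 is proved in Sections 5 and 6, Theorem 2 in Section 7, and Theorem 3 in Section 8.

## 2. Estimation strategy

### 2.1. Preliminaries: where the information lies

This subsection is heuristic. On a block of length $\Delta$ where $|\sigma|\approx x$, the volatility moves by $\Delta^H$ and is measured with error $x(n\Delta)^{-1/2}$. The movement is thus visible when $x\lesssim n^{1/2}\Delta^{H+1/2}$. Because the volatility has a local time at zero, the number of such blocks is of order
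$$\Delta^{-1}\min(1,n^{1/2}\Delta^{H+1/2}).$$
For $1/n\le\Delta\le n^{-1/(2H+1)}$, this equals $n^{1/2}\Delta^{H-1/2}$.

If $H>1/2$, the maximum is $n^{1/(2H+1)}$, reached at the coarse end. If $H<1/2$, it is $n^{1-H}$, reached at the sampling step itself. If $H=1/2$, about $\log n$ scales contribute $n^{1/2}$ blocks each, and fitting a slope across them gains a factor $(\log n)^{3/2}$.

For an integer $r$ and $\Delta=r/n$, we write
$$\widehat c_k=\frac1\Delta\sum_{kr<i\le(k+1)r}(Y_{i/n}-Y_{(i-1)/n})^2,\qquad c_k=\frac1\Delta\int_{k\Delta}^{(k+1)\Delta}\sigma_t^2\,dt .$$
Sums over $k$ run over $1\le k\le 1/\Delta-2$.

### 2.2. Construction of an estimator for $H<1/2$

Let $R=\lceil2/H_-\rceil$, $d=8(R+1)$ and $\mathcal T_n=\{i/n:1\le i\le n-d(R+1)\}$. For $1\le j\le R+1$ and $b>0$, set
$$S_j(b)=\frac1{nb}\sum_{t\in\mathcal T_n}\exp\Big(-\frac{n}{2jb^2}\sum_{l=1}^d\big(Y_{t+lj/n}-Y_{t+(l-1)j/n}\big)^2\Big).$$
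This statistic counts stretches on which the price barely moves. Self-similarity suggests that $S_j(j^Hb)$ is almost independent of $j$. We therefore put
$$\Psi_n(h,b)=\sum_{j=1}^{R+1}w_j(h)S_j(j^hb),\qquad w_j(h)=\prod_{\substack{1\le k\le R+1\\k\ne j}}(j^h-k^h)^{-1}.$$
The $w_j(h)$ are the weights of the divided difference of order $R$ at the nodes $j^h$. The $R$-th derivative of the logarithm does not vanish, so
$$\sum_jw_j(h)j^{hr}=0\quad(0\le r<R),\qquad\sum_jw_j(h)\log j\ne0.\tag{2}$$

With blocks of $\lfloor\sqrt n\rfloor$ observations, define
$$Q_n=\Delta\sum_k(\widehat c_{k+1}-\widehat c_k)^2,\qquad \widehat b=2^{\lfloor\log_2Q_n\rfloor}.$$
The estimator $\widehat H_n$ is the smallest minimizer of $|\Psi_n(h,\widehat b)|$ over
$$\mathcal H_n=\big\{h\in[H_-,1/2]:\ |h+\log Q_n/\log n|\le(\log n)^{-1/2}\big\}.$$
Here and below, an estimator is set to $1/2$ when its formula is undefined.

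### 2.3. Construction of an estimator near $H=1/2$

Let $K=\lfloor(\log_2n)/40\rfloor$ and $J=\lceil(\log_2n)/8\rceil$. For $e=0,1$, let $\mathcal J_e=\{J+2eK+i:0\le i<K\}$. For $j\in\mathcal J_0\cup\mathcal J_1$, take blocks of $r=2^j\in[n^{1/8},n^{1/5}]$ observations, and write $\Delta=\Delta_j=r/n$ and $x=x_j=r/\sqrt n$. Put
$$\widehat e_k=\frac{2}{3\Delta^2}\sum_{kr<i\le(k+1)r}(Y_{i/n}-Y_{(i-1)/n})^4,\qquad \widehat D_k=(\widehat c_{k+1}-\widehat c_k)^2-\widehat e_k-\widehat e_{k+1}.$$
This is the usual quarticity correction [15]. With $\chi_{jk}=\mathbf 1\{x^2\le\widehat c_{k-1}\le4x^2\}$, let
$$A_j=\frac1{\sqrt n}\sum_k\chi_{jk}\frac{\widehat D_k}{x^2\Delta},\qquad C_j=\frac1{\sqrt n}\sum_k\chi_{jk}\frac{\widehat c_k+7\widehat c_{k+1}}{8x^2}.$$
Finally, define
$$\bar A_e=\frac{\sum_{\mathcal J_e}A_j}{\sum_{\mathcal J_e}C_j},\qquad\bar\lambda_e=\frac{\sum_{\mathcal J_e}C_j\log\Delta_j}{\sum_{\mathcal J_e}C_j},\qquad\check H_n=\frac12+\frac{\bar A_1/\bar A_0-1}{2(\bar\lambda_1-\bar\lambda_0)}.$$

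## 3. The behavior of the statistics near the zeros

### 3.1. Two reductions

First, we may assume that $\Phi$ is affine with non-zero slope near $+\infty$ and near $-\infty$. Indeed, choose a large $A$ with $\Phi(\pm A)\neq0$, and modify $\Phi$ outside $[-A,A]$ so that it has no zeros there. Neither $Y$ nor $L$ changes on the event $\{\sup_{[0,1]}|Z|<A\}$, whose probability is close to one uniformly on compact parameter sets.

From now on, $\mathcal Z$ is finite, the derivatives of $\Phi$ are bounded, and
$$|\Phi(x)|\ge cD(x),\qquad D(x)=\operatorname{dist}(x,\mathcal Z).$$

Second, all the models are built from the same pair $(W,W^\perp)$, and $L(\theta)$ is continuous in probability by Lemma 3. By compactness, (1) follows if $v_n^{-1}(F_n-H_n)\mathbf 1\{L(\theta)>0\}$ is tight along every admissible sequence $\theta_n\to\theta$. When $\Phi(0)=0$, the indicator is almost surely one, which justifies the remark after Theorem 2.

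Below, statistics are computed under $\theta_n$ and limits under $\theta$.

### 3.2. Upper bounds

Let $g(y)=e^{-|y|^2/2}$ on $\mathbb R^d$. Let $\xi_l=B_l-B_{l-1}$ and $\zeta_l=\int_{l-1}^lZ_s\,dB_s$ for $1\le l\le d$, and let $\Pi$ be the orthogonal projection onto $\xi^\perp$. Define
$$\varphi(v)=\int_{\mathbb R}\mathbb E\,g(y\xi+v\zeta)\,dy=\sqrt{2\pi}\;\mathbb E\big[|\xi|^{-1}e^{-v^2|\Pi\zeta|^2/2}\big],\tag{3}$$
$$\Lambda(v)=\sum_{z\in\mathcal Z}\frac{\ell^z}{|\Phi'(z)|}\,\varphi(v|\Phi'(z)|).$$
Propositions 1–3 are in the setting of Theorem 1.

**Proposition 1** (Scaling identity). *Uniformly for $v$ in a compact subset of $(0,\infty)$,*
$$\|\Psi_n(H,n^{-H}/v)\|_2\le Cn^{-(1-H)/2}.$$

**Proposition 2** (Limit of the counts). *The function $\Lambda_{n,j}(v)=S_j((j/n)^{H_n}/v)$ and its derivative converge in probability to $\Lambda$ and $\Lambda'$, locally uniformly on $(0,\infty)$. On $\{L>0\}$ we have $\Lambda'<0$.*

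**Proposition 3** (Pilot bandwidth). *The sequence $n^{H_n}Q_n$ converges in probability to a finite limit, which is positive on $\{L>0\}$.*

**Proposition 4** (Critical case). *In the setting of Theorem 2, there are numbers $\vartheta_n\to\vartheta>0$ such that, for $e=0,1$,*
$$\sum_{j\in\mathcal J_e}\big(A_j-\vartheta_n\Delta_j^{2H_n-1}C_j\big)=O_{\mathbb P}(K^{1/2}n^{-1/4}),\qquad\frac1K\sum_{j\in\mathcal J_e}C_j\ge L-o_{\mathbb P}(1).$$

### 3.3. Lower bound

**Proposition 5** (Distance in total variation). *Fix $(H,\eta)$ and let $\rho=0$. For $0\le u\le v_n(H)$ there are $\eta_{n,u}$, converging to $\eta$ uniformly in $u$, such that the laws of $Y^n$ under $(H,\eta,0)$ and $(H+u,\eta_{n,u},0)$ are within $Cu/v_n(H)$ in total variation, for large $n$.*

## 4. Technical lemmas

### 4.1. Notation

The constants $c,C$ may change from line to line and are uniform on compact parameter sets. We write $|f|_\infty$ for the supremum norm of a function, and $p_\alpha$ for the centered Gaussian density of variance $\alpha$.

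For $0<\tau\le t$, the law of $Z_t$ given $\mathcal F_{t-\tau}$ is $N(M_{t,\tau},a\tau^{2H})$, where $M_{t,\tau}=\mathbb E[Z_t|\mathcal F_{t-\tau}]$ and $a=\eta^2\kappa_H^2/(2H)$.

For a bounded integrable function $k\ge0$, put $m_t(k)=\min(|k|_\infty,\,t^{-H}\int k)$. For a random variable $A$, define
$$\|A\|_{p,t}=\sup_k\Big(\frac{\mathbb E[|A|^pk(Z_t)]}{m_t(k)}\Big)^{1/p}.$$
These norms satisfy the inequalities of Minkowski and Hölder.

### 4.2. Conditioning on the level

**Lemma 1.** *Let $p\ge2$.*

(i) *If $V$ is a centered Gaussian variable or continuous process, jointly Gaussian with $Z_t$, then $\||V|_\infty\|_{p,t}\le C\||V|_\infty\|_p$. If $\mathbb E[|A|^p\mid Z_t]\le1$, then $\|A\|_{p,t}\le C$.*

(ii) *For $0<\tau\le t$,*
$$\big\|\mathbb E[|A|k(Z_t)\mid\mathcal F_{t-\tau}]\big\|_2\le C\|A\|_{2,t}(\tau t)^{-H/2}\int k .$$

*Proof.* (i) The case $t=0$ is immediate. Otherwise let $X=Z_t/(\eta t^H)$, and write $V=V'+X\,\mathbb E[XV]$ with $V'$ independent of $X$. Both $\||V'|_\infty\|_p$ and $|\mathbb E[XV]|_\infty$ are at most $\||V|_\infty\|_p$. Both assertions follow from $\mathbb E[(1+|X|^p)k(Z_t)]\le Cm_t(k)$.

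(ii) We have $\mathbb E[k(Z_t)|\mathcal F_{t-\tau}]\le C\tau^{-H}\int k$. By the conditional Cauchy–Schwarz inequality, the square of the left side is at most $C\tau^{-H}(\int k)\,\mathbb E[A^2k(Z_t)]$. □

### 4.3. Sums concentrated near a level

The next proof uses a dyadic form of the mixingale decomposition of McLeish [10].

**Lemma 2.** *Let $\mathcal T=\delta\mathbb N\cap(0,1-A\delta]$, with $A$ fixed. For $t\in\mathcal T$, let $X_t$ be $\mathcal F_{t+A\delta}$-measurable, and suppose that for all integers $1\le m\le t/\delta$,*
$$\|X_t\|_2\le C(\delta t)^{-H/2},\qquad\|\mathbb E[X_t|\mathcal F_{t-m\delta}]\|_2\le Cm^{-\beta}(m\delta t)^{-H/2}.$$

(i) *If $\beta=0$ and $\tau=2^l\delta\le1$, then*
$$\Big\|\delta\sum_tX_t-\delta\sum_{t\ge\tau}\mathbb E[X_t|\mathcal F_{t-\tau}]\Big\|_2\le C\tau^{(1-H)/2}.$$

(ii) *If $\beta=2(1-H)/3$, then $\|\delta\sum_tX_t\|_2\le C\delta^{(1-H)/2}$.*

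*Proof.* Let $\tau_t$ be the largest number $2^i\delta\le t\wedge\tau$. We expand $X_t-\mathbb E[X_t|\mathcal F_{t-\tau_t}]$ as the sum of $X_t-\mathbb E[X_t|\mathcal F_{t-\delta}]$ and of the differences
$$\mathbb E[X_t|\mathcal F_{t-2^i\delta}]-\mathbb E[X_t|\mathcal F_{t-2^{i+1}\delta}],\qquad 2^{i+1}\delta\le\tau_t.$$
For fixed $i$, two such differences are orthogonal when $|t-t'|\ge2^i\delta$. Their sum over $t$, multiplied by $\delta$, therefore has squared norm at most
$$C\delta^22^i\sum_t2^{-2i\beta}(2^i\delta t)^{-H}\le C\delta^{1-H}2^{i(1-H-2\beta)}.$$
In the same way, the first terms contribute at most $C\delta^{1-H}$. Moreover,
$$\delta\sum_{t<\tau}\|\mathbb E[X_t|\mathcal F_{t-\tau_t}]\|_2\le C\delta\sum_{t<\tau}(t/\delta)^{-\beta}t^{-H}\le C\delta^\beta\tau^{1-H-\beta}.$$
Summing the norms over $i$ gives (i). For (ii), take $\tau\in(1,2]$ and use $\beta>(1-H)/2$. □

**Lemma 3.** (i) *The map $\theta\mapsto\ell^z$ is continuous in $L^2$, and $\mathbb E\ell^z>0$. Also $\ell^0>0$ almost surely.*

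(ii) *Let $\theta_n\to\theta$ and $\delta_n\to0$, and let $X^n_t$ satisfy the hypotheses of Lemma 2 with $\beta=0$. Suppose that there are numbers $\lambda_z$ such that, for every $\tau_0>0$,*
$$\sup_{\tau_0\le\tau\le t}\Big\|\mathbb E[X_t^n|\mathcal F_{t-\tau}]-\sum_{z\in\mathcal Z}\lambda_z\,p_{a\tau^{2H_n}}(z-M_{t,\tau})\Big\|_2\to0,$$
*the supremum being over grid points. Then $\delta_n\sum_tX^n_t\to\sum_z\lambda_z\ell^z$ in $L^2$.*

*Proof.* For $\alpha\ge\delta^{2H}$, Lemma 1 shows that $p_\alpha(Z_t-z)$ satisfies the hypotheses of Lemma 2 with $\beta=0$. Its conditional expectation is $p_{\alpha+a\tau^{2H}}(z-M_{t,\tau})$. Hence
$$\Big\|\delta\sum_tp_\alpha(Z_t-z)-\delta\sum_{t\ge\tau}p_{a\tau^{2H}}(z-M_{t,\tau})\Big\|_2\le C\big(\tau^{(1-H)/2}+\alpha\tau^{-3H}\big).\tag{4}$$
Compare two values of $\alpha$ and let $\delta\to0$. This shows that the convergence of $\int_0^1p_\alpha(Z_t-z)\,dt$ to $\ell^z$, as $\alpha\to0$, holds in $L^2$ locally uniformly in $\theta$. Continuity follows, and $\mathbb E\ell^z=\int_0^1p_{\eta^2t^{2H}}(z)\,dt>0$.

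By self-similarity, the events that the local time at $0$ is positive on $[0,t]$ all have the same probability. They are nested, so they coincide almost surely, and $\{\ell^0>0\}$ is invariant under scaling. Scaling is ergodic, because $e^{-Hu}W^H_{e^u}$ is a stationary Gaussian process whose covariance tends to zero. Thus $\mathbb P(\ell^0>0)=1$.

For (ii), combine Lemma 2(i) and (4) with $\tau\in[\tau_0,2\tau_0]$. Let $n\to\infty$, then $\alpha\to0$, then $\tau_0\to0$. □

## 5. Proof of Propositions 1 and 2

Throughout this section, $v$ stays in a compact subset of $(0,\infty)$.

### 5.1. One stretch of observations

Let $I(s)=\eta\kappa_H\int_0^s(s-u)^{H-1/2}dW_u$. For $x\in\mathbb R$, $0<\epsilon\le1$ and a deterministic $f\in C[0,d]$, put
$$U=\Big(\frac1\epsilon\int_{l-1}^l\Phi\big(x+\epsilon(f+I)(s)\big)\,dB_s\Big)_{l\le d},\qquad\Gamma_\epsilon(x,f)=\mathbb E\,g(vU).$$
Choose $r_0>0$ so that the intervals $[z-r_0,z+r_0]$, $z\in\mathcal Z$, are disjoint.

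**Lemma 4.** (i) *If $\tilde g$ is $g$ or one of its partial derivatives, then*
$$\|\tilde g(vU)\|_2\le C(1+|f|_\infty)^C(1+D(x)/\epsilon)^{-2R-2}.$$

(ii) *For $f,f'\in C[0,d]$,*
$$|\Gamma_\epsilon(x,f+f')-\Gamma_\epsilon(x,f)|\le C|f'|_\infty(1+|f|_\infty+|f'|_\infty)^C(1+D(x)/\epsilon)^{-2}.$$

(iii) *For $z\in\mathcal Z$, the map $\epsilon\mapsto\Gamma_\epsilon(z+\epsilon y,f)$ extends smoothly to $\epsilon=0$. For $r\le R$ and $|\epsilon y|\le r_0$, its $r$-th derivative is bounded by*
$$C(1+|f|_\infty)^C(1+|y|)^{2r-2R-2}.$$

*Proof.* Write $U=\epsilon^{-1}\Phi(x)\xi+U'$. Since $\Phi$ is Lipschitz, the Burkholder–Davis–Gundy inequality gives $\|U'\|_p\le C_p(1+|f|_\infty)$.

Suppose that $\lambda=|\Phi(x)|/\epsilon\ge1$. The event $|U|\le\lambda^{1/2}/2$ forces $|\xi|\le\lambda^{-1/2}$ or $|U'|\ge\lambda^{1/2}/2$. Its probability is thus at most $C(1+|f|_\infty)^d\lambda^{-d/2}$. As $\tilde g$ decays rapidly and $d/4=2R+2$, we obtain (i).

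For (ii), differentiate along the segment from $f$ to $f+f'$. The derivative of $U$ has $L^2$ norm at most $C|f'|_\infty$, so (i) and the Cauchy–Schwarz inequality apply.

For (iii), use $\epsilon^{-1}\Phi(z+\epsilon y)=y\int_0^1\Phi'(z+u\epsilon y)\,du$. The $i$-th derivative of this expression in $\epsilon$ is bounded by $C|y|^{i+1}$. Therefore $U$, taken at $x=z+\epsilon y$, is smooth in $\epsilon$ in every $L^p$, with
$$\|\partial_\epsilon^iU\|_p\le C(1+|y|+|f|_\infty)^{i+1}.$$
The chain rule and (i) conclude the proof, since $D(z+\epsilon y)=|\epsilon y|$. □

### 5.2. Conditional expectations

Write $S_j((j/n)^H/v)=n^{-1}\sum_{t\in\mathcal T_n}F_j(t)$, where $F_j(t)$ is the summand in the definition of $S_j$, divided by the bandwidth.

**Lemma 5.** *Let $t\in\mathcal T_n$ and $\tau=m/n\le t$, and abbreviate $E_j=\mathbb E[F_j(t)|\mathcal F_{t-\tau}]$ and $M=M_{t,\tau}$. Then*
$$\|F_j(t)\|_2\le C(t/n)^{-H/2},\qquad\|E_j\|_2\le C(\tau t)^{-H/2},\tag{5}$$
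$$\Big\|\sum_jw_j(H)E_j\Big\|_2\le Cm^{-2(1-H)/3}(\tau t)^{-H/2},\tag{6}$$
$$\Big\|E_j-\sum_z\frac{\varphi(v|\Phi'(z)|)}{|\Phi'(z)|}\,p_{a\tau^{2H}}(z-M)\Big\|_2\le Cm^{-H/3}(\tau t)^{-H/2}.\tag{7}$$

*Proof.* Let $\delta=j/n$ and $\epsilon_j=\delta^H$, and put
$$f(s)=\epsilon_j^{-1}\,\mathbb E[Z_{t+s\delta}-Z_t\mid\mathcal F_t],\qquad s\in[0,d].$$
By Brownian scaling,
$$\mathbb E[F_j(t)|\mathcal F_t]=(v/\epsilon_j)\,\Gamma_{\epsilon_j}(Z_t,f).$$
The increments of $f$ have variance at most $\eta^2|s-s'|^{2H}$, so $|f|_\infty$ has bounded moments. Lemmas 1 and 4(i) now give (5).

Since $aτ^{2H}+\operatorname{Var}M=\eta^2t^{2H}$, we also have
$$\sup_x\|p_{2a\tau^{2H}}(x-M)\|_2\le C(\tau t)^{-H/2}.\tag{8}$$
Thus (6) and (7) hold for bounded $m$, and we may assume $m^{1/3}\ge2(R+1)$. Put $q=m^{2/3}$, so that $q\delta\le\tau/2$.

*Step 1: removing the remote past.* Write $f=P+P'$, where $P'=\mathbb E[f|\mathcal F_{t-q\delta}]$. The kernel representation gives
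$$\|P'(s)-P'(s')\|_2\le Cq^{H-1}|s-s'|.$$
Hence $q^{1-H}|P'|_\infty$ has bounded moments. By Lemmas 1 and 4(ii), replacing $f$ by $P$ changes $E_j$ by at most $Cq^{H-1}(\tau t)^{-H/2}$ in $L^2$.

Let $\chi$ be smooth, with values in $[0,1]$, supported in $[-r_0,r_0]$ and equal to one on $[-r_0/2,r_0/2]$. By Lemma 4(i), inserting the factor $\sum_z\chi(Z_t-z)$ costs at most $C\epsilon_j^{2R+1}\le Cn^{-4}$.

*Step 2: one function for all the sampling steps.* Write $Z_t=X+\epsilon_jN$, where $X=\mathbb E[Z_t|\mathcal F_{t-q\delta}]$. The pair $(N,P)$ is independent of $\mathcal F_{t-q\delta}$, its law does not depend on $j$, and $\operatorname{Var}N=aq^{2H}$. Given $\mathcal F_{t-\tau}$, the variable $X$ is Gaussian with mean $M$ and variance $a(\tau^{2H}-q^{2H}\epsilon_j^2)$.

Integrate over $X$ and substitute $Z_t=z+\epsilon_jy$. The modified $E_j$ becomes $\sum_zh_z(\epsilon_j)$, where
$$h_z(\epsilon)=v\int\mathbb E^\circ\Big[\chi(\epsilon y)\,\Gamma_\epsilon(z+\epsilon y,P)\;p_{a(\tau^{2H}-q^{2H}\epsilon^2)}\big(z+\epsilon(y-N)-M\big)\Big]dy$$
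and $\mathbb E^\circ$ integrates only $(N,P)$. The function $h_z$ is the same for every $j$.

*Step 3: Taylor expansion.* For $0\le\epsilon\le\epsilon_{R+1}$ we have $q^H\epsilon\le2^{-H}\tau^H$. The $i$-th derivative in $\epsilon$ of the Gaussian factor is therefore at most
$$C\tau^{-iH}(q^H+|y|+|N|)^i\,p_{2a\tau^{2H}}\big(z+\epsilon(y-N)-M\big).$$
Apply Leibniz's rule and Lemma 4(iii). In derivatives of order at most $R$, the total power of $1+|y|$ is at most $-2$. Minkowski's inequality and (8) yield
$$\|h_z^{(r)}(\epsilon)\|_2\le C(q/\tau)^{rH}(\tau t)^{-H/2},\qquad r\le R.$$

By (2), the weights $w_j(H)$ annihilate the Taylor polynomial of $h_z$ of degree $R-1$, evaluated at the points $\epsilon_j=j^Hn^{-H}$. The integral remainder has norm at most $C(q/m)^{RH}(\tau t)^{-H/2}$. Since $(q/m)^{RH}\le m^{-2/3}$ and $q^{H-1}=m^{-2(1-H)/3}$, this proves (6).

At first order, $\|h_z(\epsilon_j)-h_z(0)\|_2\le Cm^{-H/3}(\tau t)^{-H/2}$. Furthermore,
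$$h_z(0)=|\Phi'(z)|^{-1}\varphi_q(v|\Phi'(z)|)\,p_{a\tau^{2H}}(z-M),$$
where $\varphi_q$ is defined as in (3), with $P+I$ in place of $Z$. Jointly with the rescaled driving motion, $P+P'+I$ has the law of $Z$. The second expression in (3) and the bound $\mathbb E|\xi|^{-2}<\infty$ thus give $|\varphi_q-\varphi|\le Cq^{H-1}$ on compact sets. This proves (7). □

### 5.3. Conclusion

Proposition 1 follows from (5), (6) and Lemma 2(ii).

The function $\varphi$ depends continuously on $\theta$. Hence (5), (7) and Lemma 3(ii) give $\Lambda_{n,j}(v)\to\Lambda(v)$ in probability for each $v$. Now $\Lambda_{n,j}(v)/v$ is a convex function of $v^2$, and its limit is $C^1$. Pointwise convergence of convex functions to a $C^1$ limit implies locally uniform convergence of the functions and of their derivatives. We apply this fact along subsequences that converge almost surely at all rational $v$.

Finally, (3) shows that $\varphi'<0$ on $(0,\infty)$ unless $\Pi\zeta=0$ almost surely. This is excluded, because
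$$\mathbb E(\zeta_1\xi_2-\zeta_2\xi_1)^2=\int_1^2\mathbb E(\zeta_1-\xi_1Z_s)^2\,ds>0.$$
Indeed, $Z_s$ has positive variance given $\mathcal F_1$ for $s>1$. Proposition 2 is proved. □

## 6. Proof of Proposition 3 and Theorem 1

### 6.1. Proof of Proposition 3

Here $\Delta\sim n^{-1/2}$. Orthogonality of martingale increments gives $\|\widehat c_k-c_k\|_2\le Cn^{-1/4}=o(\Delta^{H_n})$, since $H<1/2$. By Taylor's formula,
$$c_{k+1}-c_k=\Delta^{H_n}(\Phi^2)'(Z_{k\Delta})\,U_k+O_{L^2}(\Delta^{2H_n}),$$
where
$$U_k=\Delta^{-H_n-1}\int_{k\Delta}^{(k+1)\Delta}(Z_{t+\Delta}-Z_t)\,dt .$$
The sequence $(U_k)$ is stationary and Gaussian. Its variance tends to some $s^2>0$, and its correlations are $O(|k|^{-1})$. The averages of $U_k^2$ over any fixed time interval therefore converge to $s^2$ in $L^2$. Approximating the continuous weight by step functions, we obtain
$$n^{H_n}Q_n\to s^2\int_0^1\big((\Phi^2)'(Z_t)\big)^2dt$$
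in probability. If $\ell^z>0$, then $Z$ spends positive time in every punctured neighborhood of $z$, so the limit is positive. □

### 6.2. Proof of Theorem 1

We work on $\{L>0\}$. By Proposition 3, the variable $\widehat v=n^{-H_n}/\widehat b$ and its inverse are tight. With probability tending to one, $\mathcal H_n$ is an interval containing $H_n$, and its length tends to zero.

When $\widehat v$ lies in a fixed compact subset of $(0,\infty)$, the dyadic number $\widehat b$ can take only a bounded number of deterministic values. Proposition 1 therefore gives
$$\Psi_n(H_n,\widehat b)=O_{\mathbb P}(n^{-(1-H_n)/2}).$$

Next, $\Psi_n(h,\widehat b)=\sum_jw_j(h)\Lambda_{n,j}(\widehat v\,j^{H_n-h})$. Since $\sum_jw_j'(h)=0$, Proposition 2 yields, uniformly for $h\in\mathcal H_n$,
$$\partial_h\Psi_n(h,\widehat b)=-\widehat v\,\Lambda'(\widehat v)\sum_jw_j(H)\log j+o_{\mathbb P}(1).$$
By (2), the main term is bounded away from zero in probability. The definition of $\widehat H_n$ gives
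$$|\Psi_n(\widehat H_n,\widehat b)-\Psi_n(H_n,\widehat b)|\le2|\Psi_n(H_n,\widehat b)|,$$
and the mean value theorem completes the proof. □

## 7. Proof of Proposition 4 and Theorem 2

### 7.1. Proof of Proposition 4

Let $z$ be the zero of $\Phi$. We write $H$ for $H_n$ and put $\gamma=|H-1/2|\le n^{-1/5}$. Note that $\Delta^H\asymp\Delta^{1/2}=xr^{-1/2}$ and $x\le n^{-3/10}$.

*Step 1: the selected blocks.* Given $Z$, the price increments are independent Gaussian variables. It follows that, for $|k'-k|\le1$ and every $p$,
$$\big\|(\widehat c_{k'}-\sigma^2_{k\Delta})/(x^2+\sigma_{k\Delta}^2)\big\|_p\le C_pr^{-1/2}.$$
Since $r\ge n^{1/8}$, all these ratios are at most $1/100$ in absolute value with probability tending to one. On that event, $\chi_{jk}$ equals the $\mathcal F_{k\Delta}$-measurable variable
$$\bar\chi_{jk}=\chi_{jk}\mathbf 1\{x/2\le|\sigma_{k\Delta}|\le3x\},$$
and
$$C_j\ge n^{-1/2}\,\#\{k:1.2x\le|\sigma_{k\Delta}|\le1.8x\}.$$
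Apply Lemmas 1 and 3(ii) to $X_t=x^{-1}\mathbf 1\{1.2x\le|\sigma_t|\le1.8x\}$, with step $\Delta$ and along an arbitrary sequence of indices $j$. As $\Delta/x=n^{-1/2}$, the right side converges to $1.2L$ in $L^2$, uniformly in $j$. This proves the second assertion.

*Step 2: the conditional bias.* For $s\in[0,2]$, write
$$V(s)=(\eta\Delta^H)^{-1}(Z_{(k+s)\Delta}-Z_{k\Delta})=P(s)+I(s),$$
where $P$ is $\mathcal F_{k\Delta}$-measurable and $I$ is independent of $\mathcal F_{k\Delta}$. The kernel representation shows that $\|P(1)\|_2\le C\gamma$. It also shows that $I(s)$ is within $C\gamma$ in $L^2$ of a Brownian motion $\widetilde W_s$, uniformly in $s$.

The increments of $P$ have variance at most $\|P(1)\|_2^2|s-s'|^{2H}$, by projection and scaling. Hence $\||P|_\infty\|_p\le C_p\gamma$.

Define
$$l_1(f)=\int_1^2f-\int_0^1f,\qquad l_2(f)=\frac18\int_0^1f+\frac78\int_1^2f,\qquad\mu=4\,\mathbb E\,l_1(I)^2 .$$
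Let $T(s)=\min(s,2-s)$. Then $l_1(\widetilde W)=\int T\,d\widetilde W$ and $l_1(\widetilde W^2)=1+2\int T\widetilde W\,d\widetilde W$. Consequently $\mu=8/3+O(\gamma)$, and
$$\mathbb E\,l_1(\widetilde W^2)^2=\tfrac{11}3=\tfrac83\,\mathbb E\,l_2(\widetilde W^2).\tag{9}$$
This identity is the reason for the weights $1/8$ and $7/8$. Put $\vartheta_n=\mu\eta^2\Phi'(z)^2$ and
$$X_{jk}=\frac{\bar\chi_{jk}}{x^2\Delta}\Big(\widehat D_k-\vartheta_n\Delta^{2H}\,\frac{\widehat c_k+7\widehat c_{k+1}}8\Big).$$

Given $\mathcal F_{k\Delta}$ and $Z$, the variable $\widehat c_k$ has mean $c_k$, and $\widehat D_k$ has mean $(c_{k+1}-c_k)^2$. The function $\Phi^2(y)-\Phi'(z)^2(y-z)^2$ vanishes at $z$ and has derivative $O(|y-z|^2)$. Replacing $\Phi^2$ by its quadratic approximation thus changes this conditional mean of $X_{jk}$ by at most $C\bar\chi_{jk}\,x(1+|V|_\infty)^C$.

Put $u=\Phi'(z)(Z_{k\Delta}-z)$ and $\omega=\Phi'(z)\eta\Delta^H$. When $\bar\chi_{jk}=1$, we have $|u|\le Cx$. After the replacement, the conditional mean of the bracket in $X_{jk}$ is
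$$u^2\omega^2\big[4l_1(V)^2-\mu\big]+u\omega^3\big[4l_1(V)l_1(V^2)-2\mu l_2(V)\big]+\omega^4\big[l_1(V^2)^2-\mu l_2(V^2)\big].$$
We now integrate over $I$.

- The first bracket has mean $4l_1(P)^2$.
- The second is odd in $V$, so its mean is $O(|P|_\infty(1+|P|_\infty)^2)$.
- By (9), the third has mean $O((\gamma+|P|_\infty)(1+|P|_\infty)^3)$.

Lemma 1(i) gives
$$\mathbb E\big|\mathbb E[X_{jk}|\mathcal F_{k\Delta}]\big|\le C(x+\gamma^2+\gamma r^{-1/2})\,x(k\Delta)^{-H}\le Cn^{-0.26}\,x(k\Delta)^{-H}.$$
Since $\sum_kx(k\Delta)^{-H}\le C\sqrt n$, the total contribution of these conditional means to $n^{-1/2}\sum_{j,k}X_{jk}$ is $O_{\mathbb P}(Kn^{-0.26})$.

*Step 3: the fluctuations.* Suppose that $\bar\chi_{jk}=1$. Given $\mathcal F_{k\Delta}$ and $Z$, the variables $c_{k+1}-c_k$, $\widehat c_k-c_k$ and $\widehat e_k^{1/2}$ have $L^p$ norms at most $Cx\Delta^{1/2}(1+|V|_\infty)^2$. The last two bounds also hold at index $k+1$. Lemma 1(i) therefore gives
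$$\mathbb E|X_{jk}|^p\le C_p\,x(k\Delta)^{-H}.$$

Let $X^\circ_{jk}=X_{jk}-\mathbb E[X_{jk}|\mathcal F_{k\Delta}]$. Two such variables are orthogonal if their intervals $(k\Delta_j,(k+2)\Delta_j)$ are disjoint.

Suppose instead that the intervals overlap and that $j'\ge j+4$. Both variables can be non-zero only if $\sigma$ differs by at least $x_{j'}/4$ at the two left endpoints. These endpoints are at most $2\Delta_{j'}$ apart, so this has probability at most $2e^{-cn^{1/8}}$. Such pairs contribute $o(1)$ in total.

Splitting $j$ modulo $4$ and $k$ modulo $2$, we conclude that
$$\mathbb E\Big(\sum_{j\in\mathcal J_e}\sum_kX^\circ_{jk}\Big)^2\le CK\sqrt n.$$
Together with Steps 1 and 2, this proves the first assertion. □

### 7.2. Proof of Theorem 2

We have $\Delta_j^{2H-1}=1+(2H-1)\log\Delta_j+O(\gamma^2\log^2n)$. On $\{L>0\}$, Proposition 4 thus gives
$$\bar A_e=\vartheta_n\big(1+(2H-1)\bar\lambda_e\big)+O_{\mathbb P}(K^{-1/2}n^{-1/4}).$$
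Consequently,
$$\bar A_1/\bar A_0-1=(2H-1)(\bar\lambda_1-\bar\lambda_0)+O_{\mathbb P}(K^{-1/2}n^{-1/4}).$$
The $C_j$ are non-negative, so $\bar\lambda_1-\bar\lambda_0\ge K\log2$. Hence $\check H_n-H=O_{\mathbb P}(K^{-3/2}n^{-1/4})$. □

## 8. Proof of Theorem 3

### 8.1. Proof of Proposition 5

Let $N=\lfloor\log_2n\rfloor$. Take $j_0=N$ if $H\le1/2$, and $j_0=(\log_2n)/(2H+1)$ if $H>1/2$. Put $\nu_j=1+|j-j_0|$.

The process $Z$ has spectral density $f(\lambda)=c_H\eta^2|\lambda|^{-2H-1}$, with $c_H>0$ smooth in $H$. Define $\eta_{n,u}$ so that the spectral density at $(H+u,\eta_{n,u})$ is
$$f_u(\lambda)=f(\lambda)\,|2^{-j_0}\lambda|^{-2u}.$$
Since $v_n(H)\log n\to0$, we have $\eta_{n,u}\to\eta$ uniformly. In Steps 1–4, $H$ denotes the current value $H+u$.

*Step 1: a representation.* Choose a smooth even function $\varpi$, supported in $\{1/2\le|\omega|\le2\}$, with $\sum_{j\in\mathbb Z}\varpi(2^{-j}\omega)^2=1$ for $\omega\ne0$. Let $\psi_j$ have Fourier transform $\varpi(\omega)(2\pi2^jf_u(2^j\omega))^{1/2}$. Then, for every $p$,
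$$|\psi_j(y)|+|\psi_j'(y)|\le C_p2^{-jH}(1+|y|)^{-p}.\tag{10}$$
The Fourier supports lie in $(-\pi,\pi)$. By Parseval's identity, we can therefore realize $Z$ as
$$Z_s=\sum_{j,k\in\mathbb Z}G_{jk}e_{jk}(s),\qquad e_{jk}(s)=\psi_j(2^js-k)-\psi_j(-k),$$
with independent standard Gaussian variables $G_{jk}$. This realization is $C^1$ in $u$, with values in $L^2(\Omega\times[0,1])$.

Differentiation in $u$ multiplies the Fourier transform of $\psi_j$ by $-\log|2^{j-j_0}\omega|$. Extend $\log|\omega|$ from $\{1/2\le|\omega|\le2\}$ to a smooth even $2\pi$-periodic function, and expand it in a Fourier series. We obtain
$$\partial_uZ=\sum_{j,k}\dot G_{jk}e_{jk},\qquad\dot G_{jk}=\sum_m\beta_{jm}G_{j,k-m},\qquad\sum_m|\beta_{jm}|\le C\nu_j .$$

Let $Z^{<j}$ be the sum over the bands $j'<j$, and put $x_j=n^{1/2}2^{-j(H+1/2)}$. We call $(j,k)$ *resolved*, and set $\chi_{jk}=1$, in either of the following cases:

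- $-N^2\le j\le N$ and $|k|\le n^{1/4}$;
- $0\le j\le N$, $|k|\le2^{j+1}$ and $D(Z^{<j}_{k2^{-j}})\le x_j$.

Otherwise we set $\chi_{jk}=0$. The variable $\chi_{jk}$ depends only on the bands below $j$. Define
$$\mathcal I_n=\sum_{j=0}^N\nu_j^2\,2^j\min(1,x_j).$$
This quantity is at least $cn^{1/(2H+1)}\ge cn^{1/3}$.

*Step 2: test functions.* Let $I_i=[(i-1)/n,i/n]$. Given $Z$, the price increments are independent, centered and Gaussian, with variances $V_i(Z)=\int_{I_i}\Phi(Z_s)^2ds$.

Fix a function of the increments with values in $[0,1]$, and fix $\varsigma>0$. For $y\in L^2[0,1]$, let $Q(y)$ be the expectation of this function when the variances are $V_i(y)+\varsigma$. Then $Q$ is $C^1$ with bounded derivative. The Fisher information of a Gaussian variance $V$ is $1/(2V^2)$, and $(V_i'(y)h)^2\le CV_i(y)\int_{I_i}h^2$. Hence
$$|Q'(y)h|^2\le C\sum_{i=1}^n\frac{\int_{I_i}h^2}{\int_{I_i}D(y)^2},\tag{11}$$
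with $C$ independent of $\varsigma$ and of the test function. We shall prove that
$$|\partial_u\mathbb E\,Q(Z)|=|\mathbb E[Q'(Z)\partial_uZ]|\le C\mathcal I_n^{1/2}.\tag{12}$$

*Step 3: the resolved coefficients.* We have $Q'(Z)e_{jk}=\partial Q(Z)/\partial G_{jk}$, and $\chi_{jk}$ does not depend on $G_{jk}$. Gaussian integration by parts gives
$$\mathbb E\Big[Q'(Z)\sum_{j,k}\chi_{jk}\dot G_{jk}e_{jk}\Big]=\mathbb E\Big[Q(Z)\sum_j\Sigma_j\Big],\qquad\Sigma_j=\sum_k\chi_{jk}(G_{jk}\dot G_{jk}-\beta_{j0}).$$
Given the bands below $j$, the variable $\Sigma_j$ is a centered Gaussian quadratic form with variance at most $C\nu_j^2\sum_k\chi_{jk}$. In particular, the $\Sigma_j$ are orthogonal.

The deterministically resolved coefficients contribute $O(n^{1/4}N^6)$ to the total variance. For the others, $|k|>n^{1/4}$. With $s=k2^{-j}$, we then have
$$\operatorname{Var}Z_s^{<j}\ge c'|s|^{2H}-C2^{-2jH}\ge c|s|^{2H},$$
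so that $\mathbb E\chi_{jk}\le\min(1,Cx_j|s|^{-H})$. The sum of these bounds over $|k|\le2^{j+1}$ is at most $C2^j\min(1,x_j)$. Thus $\mathbb E(\sum_j\Sigma_j)^2\le C\mathcal I_n$.

*Step 4: the unresolved coefficients.* Let $\mathcal R=\sum_{j,k}(1-\chi_{jk})\dot G_{jk}e_{jk}$. Fix $i$, put $t=(i-1)/n$, and let $s\in I_i$. We claim that
$$|\mathcal R(s)|\le\sum_{j=0}^NA_j\mathbf 1\{D(Z_t)>x_j/2\}+A_*,\tag{13}$$
where $A_j=\sum_k|\dot G_{jk}\psi_j(2^js-k)|$ and, for every $p$,
$$\|A_j\|_{p,t}\le C\nu_j2^{-jH},\qquad\|A_*\|_{p,t}\le C\nu_Nn^{-H}.$$
The bound on $A_j$ follows from (10) and Lemma 1(i). The same two facts bound the following terms, which make up $A_*$.

- The bands $j>N$ contribute $C\sum_{j>N}\nu_j2^{-jH}\le C\nu_Nn^{-H}$.
- For $j<0$ we have $|e_{jk}(s)|\le C_p2^{j(1-H)}(1+|k|)^{-p}$. Unresolved terms have $j<-N^2$ or $|k|>n^{1/4}$, so they contribute $O(1/n)$.
- For $0\le j\le N$, unresolved terms have $|k|>n^{1/4}$. The parts $\psi_j(-k)$, and the parts $\psi_j(2^js-k)$ with $|k|>2^{j+1}$, contribute $O(1/n)$.
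- For the remaining terms, put $E_{jk}=Z^{<j}_{k2^{-j}}-Z_t$. Since $D$ is $1$-Lipschitz,
$$1-\chi_{jk}\le\mathbf 1\{D(Z_t)>x_j/2\}+(2E_{jk}/x_j)^4 .$$
The variable $E_{jk}$ is Gaussian with standard deviation at most $C2^{-jH}(1+|2^js-k|)$. The fourth powers thus contribute $C\sum_{j\le N}\nu_j2^{-jH}(2^j/n)^2\le C\nu_Nn^{-H}$.

This proves (13).

We next control the denominator in (11). Let $\bar D=(n\int_{I_i}D(Z_s)^2ds)^{1/2}$. If $n^H\bar D\le\epsilon$, then $D(Z_s)\le2\epsilon n^{-H}$ on at least three quarters of $I_i$. Take the $m$-th moment of this proportion and condition successively in time. This gives
$$\mathbb P(n^H\bar D\le\epsilon\mid Z_t)\le C_m\epsilon^m\int_{0=u_0<u_1<\dots<u_m<1}\prod_{l=1}^m(u_l-u_{l-1})^{-H}\,du\le C_m'\epsilon^m$$
for every $m$. Moreover, $D(Z_t)\le\bar D+\sup_{s\in I_i}|Z_s-Z_t|$. By Lemma 1(i), the variable
$$\Xi=\big(D(Z_t)+n^{-H}\big)/\bar D$$
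therefore satisfies $\|\Xi\|_{p,t}\le C_p$ for every $p$.

The $x_j$ form a geometric sequence, so $\sum_{j:\,x_j<2y}(x_j/y)^{1/2}\le C$ for every $y>0$. Applying the Cauchy–Schwarz inequality with these weights in (13), we get
$$\frac{\mathcal R(s)^2}{\bar D^2}\le C\,\Xi^2\Big(\sum_{j=0}^NA_j^2k_j(Z_t)+A_*^2k_*(Z_t)\Big),$$
where
$$k_j=x_j^{-1/2}D^{-3/2}\mathbf 1\{D>x_j/2\},\qquad k_*=(D+n^{-H})^{-2}.$$
We have $m_t(k_j)\le C\min(x_j^{-2},t^{-H}x_j^{-1})$. Since $x_N\asymp n^{-H}$, the function $k_*$ obeys the same bound as $k_N$.

Take expectations, average over $s\in I_i$, and sum over $i$. For $i=1$ use the bound $x_j^{-2}$, noting that $x_j\ge1/n$. As $n2^{-2jH}=2^jx_j^2$, inequality (11) gives
$$\mathbb E|Q'(Z)\mathcal R|^2\le Cn\sum_{j=0}^N\nu_j^22^{-2jH}\min(x_j^{-2},x_j^{-1})=C\mathcal I_n .$$
Together with Step 3, this proves (12).

*Step 5: the size of $\mathcal I_n$.* The quantity $\mathcal I_n$ is non-increasing in $u$, so we evaluate it at $u=0$.

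If $H\le1/2$, then
$$\mathcal I_n\le Cn^{1-H}\sum_{i=0}^N(1+i)^22^{-i(1/2-H)}.$$
This is $O(n^{1-H})$ for $H<1/2$ and $O(n^{1/2}\log^3n)$ for $H=1/2$.

If $H>1/2$, the numbers $2^j\min(1,x_j)$ decay geometrically on both sides of $j_0$, so $\mathcal I_n\le Cn^{1/(2H+1)}$.

In every case, $\mathcal I_n\le Cv_n(H)^{-2}$. Integrate (12) in $u$ and let $\varsigma\to0$, which is allowed since $V_i(Z)>0$ almost surely. Taking the supremum over test functions completes the proof. □

### 8.2. End of the proof

Choose the modification of $\Phi$ in Section 3.1 so that it changes each of the two laws by at most $\varepsilon/4$. Then apply Proposition 5 with $u=cv_n(H)$ and $c$ small. This gives the total variation bound. The events $\{|F_n-H^i|\ge cv_n(H)/2\}$, $i=0,1$, cover the sample space, so their respective probabilities add up to at least $1-\varepsilon$.

Now let $H<1/2$. By Proposition 2, $S_1(n^{-H})\to\Lambda(1)$ in probability under both parameter sequences. By localization, this also holds for the original link. Choose $\lambda'>0$ such that $p=\mathbb P(\Lambda(1)>2\lambda')>0$, and take $\varepsilon=p/2$.

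The observable event $E_n=\{S_1(n^{-H})>\lambda'\}$ has probability at least $p-o(1)$. The probabilities of the two error events, each intersected with $E_n$, thus add up to at least $p/2-o(1)$. Finally, $\Lambda(1)\le\varphi(0)L$, and $L$ is continuous in probability. Under both sequences, $E_n$ is therefore contained in $\{L\ge\lambda'/(4\varphi(0))\}$, up to an event of vanishing probability. □
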